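# An Optimal Proximity Bound in Any Dimension under a Polynomial Condition on the Subdeterminants

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $A\in\mathbb Z^{m\times n}$ have rank $m$, and suppose that $P=\{x\in\mathbb R^n_{\ge0}:Ax=b\}$ contains an integer point. Williams showed that if $n=m+1$, then every vertex of $P$ is within $\ell_\infty$-distance $\Delta(A)/\gcd(A)-1$ of a feasible integer point. We prove this sharp bound for arbitrary $m$ and $n$, and for optimal as well as feasible points, under either of two conditions. The first is that no two adjacent bases both have absolute determinant below $R\gcd(A)$. The second is that $\Delta(A)/\gcd(A)$ exceeds $R$ times the largest absolute subdeterminant of order $m-1$. Here $R$ is a fixed polynomial in $\min\{n-m,\ m+\log(\Delta(A)/\gcd(A))\}$. We also show that, once $H$ exceeds a fixed polynomial in $m$, the largest vertex distance among all systems with $m$ equations and entries bounded by $H$ is attained with $n=m+1$.

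**Keywords:** Integer programming, proximity, subdeterminants, circuits, integrality gap.

## 1. Introduction

We first fix notation. Let $A\in\mathbb Z^{m\times n}$ have rank $m<n$. For $S\subseteq\{1,\dots,n\}$, write $A_S$ for the corresponding column submatrix. A *basis* is an $m$-set $\gamma$ with $\det A_\gamma\ne0$, and two bases are *adjacent* if they share $m-1$ indices. Let $\Delta_r(A)$ be the largest absolute subdeterminant of order $r$, with $\Delta_0(A)=1$. Put $\Delta(A)=\Delta_m(A)$ and $\|A\|_\infty=\Delta_1(A)$. With $\gcd(A)$ the greatest common divisor of the subdeterminants of order $m$, set
$$\delta=\frac{\Delta(A)}{\gcd(A)}.$$

If $|S|=m+1$, then the maximal subdeterminants of $A_S$, taken with alternating signs and divided by $\gcd(A)$, form an integer vector $\hat g^S\in\ker A$ supported in $S$. We denote the convex hull of all vectors $\pm\hat g^S$ by $\mathcal C(A)$.

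For $b\in\mathbb Z^m$ and $c\in\mathbb Q^n$, consider $P=\{x\in\mathbb R^n_{\ge0}:Ax=b\}$ and the integer program
$$\min\{c^Tx:x\in P\cap\mathbb Z^n\},\tag{1}$$
which we always assume to be feasible and bounded. The *vertex distance* of [3] is
$$d(A,b)=\max_{x^*}\ \min_{z\in P\cap\mathbb Z^n}\|x^*-z\|_\infty,$$
where $x^*$ runs over the vertices of $P$.

The argument of Cook et al. [5] gives $d(A,b)\le(n-m)\delta$. Celaya et al. [4] lowered the factor to $(4(n-m)+2)/9$ for $n-m\ge2$. Eisenbrand and Weismantel [7] bounded the $\ell_1$-distance by $m(2m\|A\|_\infty+1)^m$, and Aliev et al. [1] bounded the Euclidean distance by $\sqrt{\det(AA^T)}/\gcd(A)-1$. Paat et al. [15] conjectured that the $\ell_\infty$-distance can be bounded in terms of the subdeterminants alone.

The best bound of this kind that one can hope for is
$$d(A,b)\le\frac{\Delta(A)}{\gcd(A)}-1.\tag{2}$$
It was proved by Aliev, Henk and Oertel [3] for $m=1$, by Williams [17] for $n=m+1$, and recently by Kuhlmann and Xu [13] for $m=2$. It also holds when $\delta\le2$ [4], and its analogue holds for corner polyhedra [2]. Our main result proves (2) with no restriction on $m$ or $n$, under a condition on the subdeterminants.

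**Theorem 1.** *There is an absolute constant $C\in\mathbb N$ with the following property. Put*
$$k=\min\{n-m,\ m+\lceil\log_2\delta\rceil\},\qquad R=(2k)^C.$$
*For every optimal vertex $x^*$ of the linear relaxation of (1), there is an optimal solution $z$ of (1) such that the following hold.*

*(a) We have $\|x^*-z\|_\infty\le\max\{\delta-1,\ R\,\Delta_{m-1}(A)\}$.*

*(b) If no two adjacent bases both have absolute determinant less than $R\gcd(A)$, then*
$$x^*-z\in\Big(1-\frac1\delta\Big)\mathcal C(A).$$

*In particular, (2) holds if $\delta>R\,\Delta_{m-1}(A)$, and it holds under the condition in (b).*

The last assertion follows by taking $c=0$. Part (b) gives a bound in every norm, for instance $\|x^*-z\|_1\le(m+1)(\delta-1)$. For $m=1$, such an inclusion was proved unconditionally in [13]. Its counterpart for Hilbert bases is conjectured in [10].

The next example shows that Theorem 1 is sharp for all $m<n$. Let $t\ge(2n)^C$ be an integer, and consider the equations
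$$tx_1-(t+1)x_2=-t,\qquad x_i-x_{i+1}=0\quad(2\le i\le m)$$
in $n$ nonnegative variables. Every basis has absolute determinant $t$ or $t+1$, so (b) applies with $\delta=t+1$. The only vertex has $x_1=0$, whereas every feasible integer point has $x_1\ge t$. Hence equality holds in (2).

Our proof gives $C=10^5$, and we have not tried to reduce this value. We do not settle (2) for matrices that violate both conditions, so Theorem 1 does not subsume the special cases listed above.

Assuming only that $\delta$ is large would not remove the difficulty. Indeed, suppose that $P$ has a single integer point $z$ and a vertex with $|x_i^*-z_i|\ge\delta$. Adjoining the variable $x_{n+1}=Nx_i$ preserves $n-m$, multiplies this distance by $N$, and multiplies $\delta$ by at most $N$. This would give counterexamples with arbitrarily large $\delta$.

Our second result shows that, for large entries, the scenario $n=m+1$ is the worst one. Let $\kappa(m,H)$ be the maximum of $\Delta(A)/\gcd(A)$ over all $A\in\mathbb Z^{m\times(m+1)}$ of rank $m$ with $\|A\|_\infty\le H$. Let $D_m$ be the largest determinant of an $m\times m$ matrix with entries in $[-1,1]$.

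**Theorem 2.** *There is an absolute constant $C'$ such that the following holds for all integers $m\ge1$ and $H\ge(2m)^{C'}$. The maximum of $d(A,b)$ over all $n>m$, all $A\in\mathbb Z^{m\times n}$ of rank $m$ with $\|A\|_\infty\le H$, and all $b$ for which (1) is feasible, equals*
$$\kappa(m,H)-1=\Big(1-O\Big(\frac{m^3\log H}{H}\Big)\Big)D_mH^m.$$
*It is attained with $n=m+1$. The same number bounds the $\ell_\infty$-distance from any optimal vertex to a nearest optimal solution of (1).*

Finally, let $\mathrm{Gap}(c,A)$ be the *integer programming gap* [11]. This is the largest difference between the optimal values of (1) and of its relaxation, over all $b$ for which (1) is feasible and bounded. Applying $c^T$ to $z-x^*$ in Theorem 1 gives the following.

**Corollary 1.** *If $\delta>R\,\Delta_{m-1}(A)$, or if the condition in Theorem 1(b) holds, then $\mathrm{Gap}(c,A)\le(\delta-1)\|c\|_1$. In the second case,*
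$$\mathrm{Gap}(c,A)\le\Big(1-\frac1\delta\Big)\max_{|S|=m+1}|c^T\hat g^S|.$$

The proofs have two stages. We first show that a nearly extremal instance is nearly one-dimensional: its kernel lattice has a basis consisting of one long circuit and vectors that barely affect the distance. This is in the spirit of inverse theorems for long zero-sum-free sequences [16]. We then use parametric linear programming to find two edges on which the one-dimensional argument of [17] applies without loss.

## 2. Proof of Theorem 1

Write $\Lambda=\ker A\cap\mathbb Z^n$. Inequalities, absolute values and roundings of vectors are taken coordinatewise.

A nonzero vector of a linear subspace is *elementary* if its support is minimal. A *circuit* is a primitive vector of $\Lambda$ that is elementary in $\ker A$. As in [5], we use the fact that every vector $y$ of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $y$. The number of terms can be taken to be at most the dimension of the subspace of vectors supported in $\operatorname{supp}y$. We call such a sum a *decomposition* of $y$.

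A set $S$ is a *frame* if $A_S$ has the same column space as $A$ and $\ker A_S$ is a line. That line is spanned by a circuit $g$, which we call a circuit of the frame. We put
$$\iota(S)=[A\mathbb Z^n:A_S\mathbb Z^S],$$
so that $\hat g^S=\pm\iota(S)g$. Every set $S'$ for which $\ker A_{S'}$ is a line extends to a frame with the same circuit. In particular, $\|g\|_\infty\le\delta$ for all circuits $g$.

Call $x\in\ker A$ *empty* if there is no nonzero $y\in\Lambda$ with $x_iy_i\ge0$ and $|y_i|\le\lceil|x_i|\rceil$ for all $i$. If $x=\sum\lambda_ig^i$ is a decomposition of an empty vector into circuits, then every $\lambda_i<1$.

The first lemma combines a standard minimality argument (cf. [4, 13]) with the counting argument of [6]. The use of sparsity in proximity bounds goes back to [14].

**Lemma 1.** *For every optimal vertex $x^*$, there is an optimal solution $z$ of (1) such that $x=x^*-z$ is empty and*
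$$\dim\ker A_{\operatorname{supp}x}\le\min\{n-m,\ (2m+\log_2\delta)^2\}.$$

*Proof.* Let $Z=\{j:x_j^*=0\}$. The columns outside $Z$ are linearly independent, so only finitely many optimal solutions of (1) minimise $\sum_{j\in Z}z_j$. Let $z$ be the lexicographically smallest of them.

Suppose that $y$ witnesses that $x$ is not empty. Then $z+y\ge\min\{z,\lfloor x^*\rfloor\}\ge0$, and $y_Z\le0$ with $y_Z\ne0$. Since $x^*-\tau y\in P$ for small $\tau>0$, we have $c^Ty\le0$. Thus $z+y$ contradicts the choice of $z$.

The choice of $z$ also excludes any nonzero $h\in\Lambda$ with $|h|\le z$, since both $z\pm h$ would be feasible. So the $s=|\operatorname{supp}z|$ columns used by $z$ have distinct subset sums. For a basis $\gamma$ of largest absolute determinant, these sums lie in $A_\gamma[-s,s]^m$. Hence $2^s\le\delta(2s+1)^m$. As $\log_2(2s+1)\le2\sqrt s$, we get $s\le(2m+\log_2\delta)^2$. The dimension in question is at most $s$, and at most $n-m$. □

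The main work lies in the following statement, which is proved in Section 3.

**Proposition 1.** *Let $x\in\ker A$ be empty, and let $d\ge\dim\ker A_{\operatorname{supp}x}$ be a positive integer. Put $K=100d$ and $W=K^{5000}$. Let $f$ be a linear functional and let $M>0$. Assume that*

*(H1) $\iota(S)|f(g)|\le M$ for every frame $S$ with circuit $g$;*

*(H2) every circuit $g$ with $f(g)\ge M/W$ has at most one nonzero entry of absolute value less than $W$.*

*If $f(x)\ge(1-K^{-30})M$, then there are circuits $g'$ and $g''$ such that*
$$f(x)\le\Big(1-\frac1{\|g'\|_\infty}\Big)f(g'').\tag{3}$$

*Proof of Theorem 1.* Take $x$ from Lemma 1, and put $d=4k^2$ and $C=10^5$. Then $K\le(2k)^9$ and $R\ge2dW^2$. Whenever (H1) and (H2) hold, Proposition 1 gives
$$f(x)\le\max\{1-K^{-30},\ 1-1/\delta\}\,M.\tag{4}$$

(a) Suppose that a circuit $g$ has two nonzero entries $g_p,g_{p'}$ of absolute value less than $W$. The other columns in its support extend to $m-1$ linearly independent columns. Cramer's rule on suitable $m-1$ rows bounds every other entry of $g$ by $(|g_p|+|g_{p'}|)\Delta_{m-1}(A)$. Thus
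$$\|g\|_\infty<2W\Delta_{m-1}(A).\tag{5}$$

Let $f$ be a signed coordinate functional with $f(x)=\|x\|_\infty$, and let $M=\delta$. Then (H1) holds. If $\delta\ge2W^2\Delta_{m-1}(A)$, then (5) gives (H2), and (4) gives $\|x\|_\infty\le\delta-1$. Otherwise, a decomposition of $x$ gives $\|x\|_\infty\le d\delta\le R\,\Delta_{m-1}(A)$.

(b) If $\delta<K^{30}$, then the condition says that there are no adjacent bases. All circuits are then signed unit vectors, and emptiness forces $x=0$.

Now suppose that $\delta\ge K^{30}$. Let $f$ be any functional that does not vanish on $\ker A$, and let $M=\max_{\mathcal C(A)}f$. Then (H1) holds. If a circuit $g$ violated (H2) at indices $p,p'$, then a frame $S\supseteq\operatorname{supp}g$ would have $\iota(S)\le W$. The adjacent bases $S\setminus\{p\}$ and $S\setminus\{p'\}$ would both have absolute determinant below $W^2\gcd(A)$, which is excluded. Hence (4) gives $f(x)\le(1-1/\delta)M$. As $f$ was arbitrary, $x\in(1-1/\delta)\mathcal C(A)$. □

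## 3. Proof of Proposition 1

Frames and their indices make sense for matrices of any rank, and (H1) passes to every column submatrix $A_T$. Indeed, a frame $S$ of $A_T$ extends to a frame $S'$ of $A$, and the natural map
$$A_T\mathbb Z^T/A_S\mathbb Z^S\longrightarrow A\mathbb Z^n/A_{S'}\mathbb Z^{S'}$$
is injective. Clearly (H2) passes to $A_T$ as well.

After deleting columns and changing signs, we may therefore assume that $x>0$ and $\dim\ker A\le d$. The only point of $\Lambda$ in the box
$$\mathcal B=\{y:0\le y\le\lceil x\rceil\}$$
is then $0$. We write $V_I$ for the space of kernel vectors supported in $I$.

Call a circuit $g$ *$\eta$-major* if $0\le\eta g\le x$ and $f(g)\ge\eta M$. If $0\le y\le x$ has a decomposition $y=\sum\lambda_ig^i$, then $\lambda_i<1$ and $f(g^i)\le M$. Consequently,
$$\lambda_if(g^i)\ge\eta M\quad\Longrightarrow\quad g^i\text{ is }\eta\text{-major}.\tag{6}$$

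The next two lemmas use only (H1), so they also apply to column submatrices.

**Lemma 2.** *Let $g$ be a circuit with $f(g)>0$, and let $S\supseteq\operatorname{supp}g$ be a frame.*

*(a) If $y\in\ker A$ is integral outside $S$, then $\iota(S)y\in\Lambda+\mathbb Rg$.*

*(b) For $j\notin S$, there is a unique $\rho^j\in\ker A$ with $f(\rho^j)=0$ that agrees with the unit vector $e_j$ outside $S$. It satisfies $\|\iota(S)\rho^j\|_\infty\le M/f(g)$.*

*Proof.* For (a), the definition of $\iota(S)$ gives a vector of $\Lambda$ that agrees with $\iota(S)y$ outside $S$. The difference lies in $\mathbb Rg$.

For (b), express the columns of $A$ in a basis of the lattice $A\mathbb Z^n$, and append $f$ as a row. A maximal subdeterminant of the resulting matrix is either zero or equal to $\pm\iota(S')f(g')$ for a frame $S'$ with circuit $g'$. Now apply Cramer's rule and (H1). □

We call the vectors $\pm\iota(S)\rho^j$, over all such $S$ and $j$, the *links* of $g$. Links lie in $\Lambda+\mathbb Rg$, so they are integral outside $\operatorname{supp}g$.

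Suppose that $\operatorname{supp}g\subseteq S_0\subseteq T$, where $S_0$ is a frame of $A_T$. Let $V^T$ be the projection of $\ker A$ onto the coordinates outside $T$. Each $w\in V^T$ has a unique *lift* $\rho\in\ker A$ that vanishes on $T\setminus S_0$ and satisfies $f(\rho)=0$.

If $w$ is elementary, then its lift is a positive multiple of a link. To see this, choose $j\in\operatorname{supp}w$. The only kernel vectors supported in $S_0\cup(\operatorname{supp}w\setminus\{j\})$ are the multiples of $g$. This set therefore extends to a frame, which cannot contain $j$, and the lift is $w_j\rho^j$.

**Lemma 3.** *Let $\phi$ be a linear functional on $\ker A$ with $\phi(\Lambda)\subseteq\mathbb Z$. Let $Q=\{y\in\ker A:l\le y\le u\}$, where $l$ and $u$ are integral. For $\nu\in\phi(Q)$, let $v(\nu)$ be the maximum of $f$ over $Q\cap\{\phi=\nu\}$, and suppose that $v$ has a one-sided derivative $\pi>0$ at $\nu$.*

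*Then there are a point $w$ attaining $v(\nu)$, a circuit $g'$ with $f(g')=\pi\phi(g')>0$, and a positive multiple $N\le M/\pi$ of $\phi(g')$, such that*
$$Ny\in\Lambda\quad\text{for all }y\in w+\mathbb Rg'\text{ with }\phi(y)\in\mathbb Z.$$
*In particular, $N=\phi(g')=1$ if $\pi>M/2$. The same holds with minimum in place of maximum.*

*Proof.* The points of $Q$ that optimise $f-\pi\phi$ form a face $F$ on which $\phi$ is nonconstant and takes the value $\nu$. A vertex $w$ of $F\cap\{\phi=\nu\}$ lies on an edge of $F$ along which $\phi$ is nonconstant.

The line of this edge is cut out of $\ker A$ by fixing some coordinates at their integral bounds. The remaining indices extend to a frame $S$, whose circuit $g'$ is the direction of the edge. Choose its sign so that $\phi(g')>0$, and put $N=\iota(S)\phi(g')$. Then $f(g')=\pi\phi(g')$, and (H1) gives $N\pi\le M$.

For $y$ on the line, Lemma 2(a) gives $\iota(S)y=z+\tau g'$ with $z\in\Lambda$. If $\phi(y)\in\mathbb Z$, then $\tau\phi(g')\in\mathbb Z$, and so $Ny\in\Lambda$. □

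Call a vector $\rho$ *$g$-close* if $\rho-\beta g\in\Lambda$ for some $|\beta|\le K^{-4}$. The following lemma turns approximate structure into the exact inequality.

**Lemma 4.** *Let $g$ be a $1/K$-major circuit with $f(g)\ge\frac34M$. Let $\operatorname{supp}g\subseteq S_0\subseteq T$, where $S_0$ is a frame of $A_T$. Suppose that the following vectors are $g$-close:*

*(i) the vectors $\rho^j$, for $j\in T\setminus S_0$, belonging to the frame $S_0$ of $A_T$;*

*(ii) all links of $g$ that vanish on $T\setminus S_0$ and are nonnegative outside $T$.*

*Then (3) holds for some circuits $g'$ and $g''$.*

*Proof.* Every frame containing $\operatorname{supp}g$ has index $1$. Every link has norm at most $4/3$, so its entries outside $\operatorname{supp}g$ lie in $\{0,\pm1\}$. Extend $S_0$ to a frame $S$ of $A$, and note that $S\cap T=S_0$. We claim that for each $j\notin S$ there is a vector
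$$h^j=\rho^j-\beta_jg\in\Lambda\qquad\text{with }|\beta_j|\le d^2K^{-4}.$$

For $j\in T$, this is (i). Otherwise, $\rho^j$ is the lift of a $\{0,\pm1\}$-vector $w\in V^T$. Every nonnegative elementary vector of $V^T$ is a multiple of a $\{0,1\}$-vector whose lift is a link as in (ii). Decomposing the projection of $x$ gives at most $d-1$ such $\{0,1\}$-vectors whose sum $u$ has all entries positive.

The vector $u+w$ is nonnegative and integral, with entries at most $d$. Repeatedly subtract from it the largest possible multiple of an elementary $\{0,1\}$-vector within its support. This ends after at most $d-1$ steps, each with an integer coefficient at most $d$. Hence $\rho^j$ is a signed sum of at most $d^2$ links of type (ii), which proves the claim.

The vectors $g$ and $h^j$, $j\notin S$, form a basis of $\Lambda$. Define $\phi$ by $\phi(g)=1$ and $\phi(h^j)=0$. For $y\in\ker A$, we have
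$$f(y)=f(g)\Big(\phi(y)-\sum_{j\notin S}\beta_jy_j\Big).$$
So if $\phi(y)-\phi(y')=1/K$ and $|y_j-y_j'|\le1$ for all $j\notin S$, then
$$K\big(f(y)-f(y')\big)\ge f(g)(1-d^3K^{-3})>M/2.\tag{7}$$

First consider
$$Q_0=\{y\in\ker A\cap\mathcal B:\ y_j\le1\text{ for }j\notin S\},$$
which contains $0$ and $g/K$. The maximum $v(\nu)$ of $f$ on its slices is concave in $\nu$. By (7), its right derivative $\pi$ at $0$ exceeds $M/2$. Lemma 3 shows that $\pi=f(g'')$ for a circuit $g''$, and that $v(0)$ is attained at a lattice point. That point must be $0$. Concavity now gives $f\le\pi\phi$ on $Q_0$. Since $Q_0$ contains a positive multiple of $x$,
$$f(x)\le f(g'')\,\phi(x).\tag{8}$$

Next, put $\nu=\min\{1,\phi(x)\}$. Choose $\bar x$ on the segment from $g/K$ to $x$ with $\phi(\bar x)=\nu$. Then $g/K\le\bar x\le x$, so both $\bar x$ and $\bar x-g/K$ belong to
$$Q_1=\{y\in\ker A\cap\mathcal B:\ \lfloor\bar x_j\rfloor\le y_j\le\lceil\bar x_j\rceil\text{ for }j\notin S\}.$$
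The minimum of $f$ on the slices of $Q_1$ is convex. By (7), its left derivative at $\nu$ exceeds $M/2$. Lemma 3 gives $w\in\mathcal B$ and a circuit $g'$ such that $w+(1-\nu)g'$ is a lattice point with $\phi=1$.

This point is nonzero, so it lies outside $\mathcal B$. As $\mathcal B$ has integral bounds, $(1-\nu)\|g'\|_\infty\ge1$. Therefore $\phi(x)=\nu\le1-1/\|g'\|_\infty$, and (8) gives (3). □

It remains to meet the hypotheses of Lemma 4. There are two cases, according to whether some major circuit uses only large coordinates of $x$.

**Lemma 5.** *Suppose that, for some $0<\eta\le1/K$, there is an $\eta$-major circuit $g$ with $x_i\ge\eta^{-21}$ for all $i\in\operatorname{supp}g$. Then the hypotheses of Lemma 4 hold for some circuit.*

*Proof.* Put $G=\operatorname{supp}g$ and $\varepsilon=\eta^5$, and note that $d\eta\le1/100$.

*Step 1: removing small coordinates.* Decomposing the projection of $x$ in $V^G$ gives
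$$x=\lambda g+\sum_i\mu_ir^i,\qquad\mu_i>0,$$
with fewer than $d$ links $r^i$, each nonnegative outside $G$. All links of $g$ have norm at most $1/\eta$.

Obtain $x'$ by deleting the terms with $\mu_i<\eta^{-14}$, and let $I=\operatorname{supp}x'$. On $G$, the change is at most $d\eta^{-15}\le\varepsilon x/100$. Since links are integral outside $G$, we get
$$f(x')=f(x),\qquad x'\ge\eta^{-14}\text{ on }I,\qquad\eta g/2\le x'\le(1+\varepsilon/100)x.$$

*Step 2: a lattice functional.* The space $V_I$ has a basis consisting of $g$ and links $r$. For each such link, Dirichlet's approximation theorem gives $h=pr-\beta g\in\Lambda$ with $1\le p\le\eta^{-7}$ and $|\beta|\le\eta^7$. Thus $|h|\le3\eta^6x'$.

These vectors $h$ span a hyperplane of $V_I$ that does not contain $g$. Let $\phi$ vanish on this hyperplane and map $\Lambda\cap V_I$ onto $\mathbb Z$. Rounding coefficients with respect to the vectors $h$ gives the following.

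(∗) Every $y\in V_I$ with $\phi(y)\in\mathbb Z$ is within $\varepsilon x'/10$ of a point of $\Lambda\cap V_I$.

Since $x$ is empty, $\phi$ takes no integer value on the convex set
$$\{y\in V_I:\varepsilon x'\le y\le(1-\varepsilon)x'\}.$$
This set contains $x'/3$ and $2x'/3$. After changing the sign of $\phi$ if necessary, we therefore have $0<\phi<1$ on it. Applying this to $\varepsilon x'+(1-2\varepsilon)y$ yields
$$-2\varepsilon\le\phi(y)\le1+3\varepsilon\qquad\text{for }y\in V_I\text{ with }0\le y\le x'.\tag{9}$$
As $\phi(g)$ is a nonzero integer, the choice $y=\eta g/2$ shows that $1\le\phi(g)\le3/\eta$.

*Step 3: if $y\in V_I$, $y\ge0$ and $\phi(y)=0$, then $f(y)\le0$.* Apply Lemma 3 to $A_I$, with lower bounds $0$ and with upper bounds $1$ outside $G$. Choose the upper bounds on $G$ so large that they are not attained when $\phi=0$.

From any point of this slice we may move in the direction $g$. The right derivative of the maximum at $0$ is therefore at least $f(g)/\phi(g)\ge\eta^2M/3$. So there is a maximiser $w$ at level $0$ with $z=Nw\in\Lambda$ and $1\le N\le3\eta^{-2}$.

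Write $z=\rho+\mu g$ with $f(\rho)=0$. By Lemma 2(b), $\|\rho\|_\infty\le dN/\eta\le\eta^{-4}$, and hence $|\rho|\le\eta^{10}x'$. Applying (9) to $(x'\pm\eta^{-10}\rho)/2$ gives $|\phi(\rho)|\le2\eta^{10}$. As $\phi(z)=0$, it follows that $|\mu|\le2\eta^{10}$. Thus
$$0\le z\le(\eta^{10}+4\eta^9)x'\le x,$$
and so $z=0$. The maximum at level $0$ is therefore $0$, and the assertion follows by scaling.

*Step 4: a nearly extremal circuit.* Decompose $x'=\sum\lambda_ig^i$. By (9), the terms with $\phi(g^i)<0$ satisfy $\sum\lambda_i|\phi(g^i)|\le2\varepsilon$. By Step 3, those with $\phi(g^i)=0$ have $f(g^i)\le0$. For the others, put
$$p_i=\lambda_i\phi(g^i),\qquad t_i=\frac{f(g^i)}{M\phi(g^i)}\le1.$$
Then $\sum p_i\le1+3\varepsilon$ and $\sum p_it_i\ge1-K^{-30}-2\varepsilon$. It follows that
$$|\phi(x')-1|\le5K^{-5},$$
and that some term has $t_i\ge3/4$ and $p_i\ge1/(2d)$. Its circuit $g^*$ satisfies $\phi(g^*)=1$ and $f(g^*)\ge\frac34M$, and it is $1/K$-major.

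*Step 5: its links.* We check the hypotheses of Lemma 4 for $g^*$ with $S_0=T=\operatorname{supp}g^*$, so that (i) is vacuous. Let $\rho$ be a link as in (ii), and choose $\mu\in[0,1)$ with $\rho+\mu g^*\in\Lambda$.

If $\rho$ is not $g^*$-close, then $\sigma=\mu/\phi(x')$ lies in $[\varepsilon,1-\varepsilon]$. Use (∗) to round $\sigma x'-\mu g^*$ to $z\in\Lambda\cap V_I$. The lattice vector $z+\rho+\mu g^*$ has entries in $\{0,1\}$ outside $I$. On $I$, it is within $\varepsilon x'/10+4/3\le\varepsilon x'/5$ of $\sigma x'$. It is therefore a nonzero point of $\mathcal B$, which is a contradiction. □

**Lemma 6.** *If the supposition of Lemma 5 fails for every $0<\eta\le1/K$, then the hypotheses of Lemma 4 again hold for some circuit.*

*Proof.* Put $\eta=K^{-30}$ and $\varepsilon=K^{-29}$.

*Step 1: small and large coordinates.* Every $\eta$-major circuit $g$ has an index $s$ in its support with $x_s<K^{630}$, and hence $g_s<K^{660}$. By (H2), its other nonzero entries are at least $W$. We call $s$ its *small index*. If $g$ is $1/K$-major, then the same argument gives $g_s<K^{22}$.

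By (6), there are $1/K$-major circuits. Fix one, $g$, with small index $s$, for which $f(g)/g_s$ is largest. Decompose $x-g/K=\sum\lambda_ig^i$. Let $x'$ be the sum of $g/K$ and the terms with $\lambda_if(g^i)\ge\eta M$. Then
$$g/K\le x'\le x,\qquad f(x')\ge(1-(d+1)\eta)M.$$

Let $J$ be the set of small indices of the circuits used in $x'$, and let $I=\operatorname{supp}x'\setminus J$. Then
$$|J|\le d+1,\qquad\|x'_J\|_1\le K^{631},\qquad x'\ge\eta W=K^{4970}\text{ on }I.$$
Each circuit used meets $J$ exactly once, so the columns of $A_J$ lie in the span of $A_I$. Also $I\ne\emptyset$, since otherwise $g$ would be a unit vector in $\mathcal B$.

By (6) and the failure of Lemma 5 for $\eta/K$,
$$f(y)<\eta M\qquad\text{for }y\in V_I\text{ with }0\le y\le2x.\tag{10}$$

Let $\Gamma=A_{I\cup J}\mathbb Z^{I\cup J}/A_I\mathbb Z^I$, a finite group of order $q$. Suppose that $g'$ is a circuit supported in $I\cup\{j\}$, where $j\in J$ and $g'_j>0$. Extend its support by elements of $I$ to a frame $S'$ of $A_{I\cup J}$. The columns in $S'\setminus\{j\}\subseteq I$ generate a sublattice of index $\iota(S')g'_j$, so this number is divisible by $q$. By (H1),
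$$f(g')\le Mg'_j/q.\tag{11}$$

Let $S$ be such a frame for $g$ itself. Then $q\le N:=\iota(S)g_s\le K^{23}$.

*Step 2: rounding.* For $j\in(I\cup J)\setminus S$, take the vectors $\rho^j$ of the frame $S$ of $A_{I\cup J}$. They have norm at most $K$. Put $\ell_j=-\rho^j_s$ and $\ell_s=1$. For $u\in\mathbb R^J$, write $\ell(u)=\sum_{j\in J}\ell_ju_j$. If $\ell(u)=0$, then the kernel vector
$$\xi(u)=\sum_{j\in J\setminus\{s\}}u_j\rho^j$$
agrees with $u$ on $J$, has $f(\xi(u))=0$, and has norm at most $K\|u\|_1$. Put $X=\ell(x'_J)$, so that $|X|\le K^{632}$.

We claim that
$$|\ell_j|<K^{-2500}\qquad\text{for }j\in I\setminus S.\tag{12}$$
Otherwise, the vector
$$x'-\sum_{i\in J\setminus\{s\}}x'_i\rho^i+(X/\ell_j)\rho^j$$
lies in $V_I$, has $f$-value $f(x')$, and differs from $x'$ by at most $K^{3134}$. This contradicts (10).

The vectors $r^j=\rho^j+(\ell_j/g_s)g$, for $j\in I\setminus S$, form a basis of $V_I$, and $Nr^j\in\Lambda$. By (12), $\sum_j|Nr^j|\le K^{-2400}x'$. Rounding with respect to the vectors $Nr^j$ gives the following.

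(∗∗) Suppose that $\sigma x'+e\in\ker A$, where $\|e\|_\infty\le K^{1000}$. Suppose also that, outside $I$, this vector agrees with a vector of $\Lambda$ and lies between $0$ and $\lceil x\rceil$. Then $\sigma\notin[K^{-1500},1-K^{-1500}]$.

Indeed, rounding produces a lattice vector with the same entries outside $I$ and within $K^{-2000}x'$ of $\sigma x'$ on $I$. For $\sigma$ in the stated interval, this would be a nonzero point of $\mathcal B$.

*Step 3: a lower bound on $X$.* Suppose that $X\le0$. Then $y=(1-\tau)g/K+\tau x'$ satisfies $\ell(y_J)=0$ for
$$\tau=\frac{g_s}{g_s+K|X|}\ge K^{-634}.$$
The vector $y-\xi(y_J)$ lies in $V_I$, is between $0$ and $2x$, and has $f$-value at least $M/K^2$. This contradicts (10). Hence $X>0$.

For $j\in J$ with $\ell_j\ge1/2$, consider
$$y^j=x'+\xi\big((X/\ell_j)e_j-x'_J\big).$$
This vector is nonnegative, is supported in $I\cup\{j\}$, and is at most $2x$ on $I$. In a decomposition of $y^j$, the terms avoiding $j$ contribute less than $\eta M$ to $f$, by (10). The terms $\lambda_ig^i$ with $g^i_j>0$ therefore satisfy
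$$\sum\lambda_ig^i_j=X/\ell_j,\qquad\sum\lambda_if(g^i)\ge(1-\varepsilon)M.\tag{13}$$
Let $\ell^*=\max_{j\in J}\ell_j\ge1$. By (11) and (13),
$$X\ge(1-\varepsilon)q\ell^*.\tag{14}$$

*Step 4: the group $\Gamma$.* Let $U=\{j\in J:\ell_j\ge K^{-700}\}$, so that $s\in U$. Since $\varepsilon q\le K^{-6}$, inequality (14) gives
$$\sum_{j\in U}x'_j\ge\frac{X-K^{-69}}{\ell^*}\ge(1-2\varepsilon)q>q-1.\tag{15}$$
Form a multiset $\mathcal U$ with $\lceil x'_j\rceil$ copies of each $j\in U$, and let each copy represent the class of column $j$ in $\Gamma$. It has at least $q$ elements. As in Gomory's argument [9], comparing partial sums shows that any $q$ of them contain a nonempty submultiset with sum zero.

Let $w\in\mathbb Z^J$ be the multiplicity vector of a nonempty zero-sum submultiset of size at most $q$. Put $\sigma=\ell(w)/X$, which lies in $[K^{-1332},2]$. Applying (∗∗) to $\sigma x'+\xi(w-\sigma x'_J)$ gives $\sigma>1-\varepsilon$. Thus
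$$\ell(w)>(1-\varepsilon)X\ge(1-2\varepsilon)q\ell^*>(q-1)\ell^*.\tag{16}$$
So $w$ has exactly $q$ elements. Hence any $q$ elements of $\mathcal U$ form a minimal zero-sum sequence.

In every ordering of such a sequence, the $q$ partial sums are distinct and so exhaust $\Gamma$. If $q\ge2$, then interchanging the first two terms can change only the first partial sum, so these two terms are equal. It follows that all columns indexed by $U$ represent the same element of $\Gamma$, and that this element has order $q$. This is trivially true for $q=1$ as well.

Moreover, (16) gives $\ell_j\ge(1-2\varepsilon q)\ell^*$ for $j\in U$, and $X\le q\ell^*/(1-\varepsilon)$. Together with $\ell_s=1$ and (14), this yields
$$|\ell_j-1|\le5K^{-6}\quad(j\in U),\qquad|X/q-1|\le5K^{-6}.\tag{17}$$

*Step 5: the circuit $g$ is nearly extremal.* By (15), some $j\in U$ has $x'_j\ge q/(3d)$. For the terms in (13), put
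$$p_i=\frac{\lambda_ig^i_j}{q},\qquad t_i=\frac{qf(g^i)}{Mg^i_j}.$$
By (11), (13) and (17), we have $t_i\le1$, $\sum p_i\le1+11K^{-6}$ and $\sum p_it_i\ge1-\varepsilon$. Some term therefore has $t_i\ge1-K^{-5}$ and $p_i\ge1/(2d)$.

By Step 4, $q$ divides $g^i_j$. As $f(g^i)\le M$, this forces $g^i_j=q$ and $\lambda_i=p_i$. Hence $g^i\le4dx$, so $g^i$ is $1/K$-major with small index $j$. The choice of $g$ now gives $f(g)/g_s\ge(1-K^{-5})M/q$. Since $q$ also divides $g_s$,
$$g_s=q,\qquad f(g)\ge(1-K^{-5})M.\tag{18}$$

*Step 6: its links.* We check the hypotheses of Lemma 4 for $g$ with $S_0=S$ and $T=I\cup U$. By (18), $\iota(S)=1$.

For $j\in T\setminus S$, choose $\mu$ with $\rho^j+\mu g\in\Lambda$. By Step 4, the entries of this vector on $U$ have a sum divisible by $q$. That sum is $\mu q-\ell_j$ if $j\in I$, and $\mu q+1-\ell_j$ if $j\in U$. By (12) and (17), $\mu$ is within $K^{-4}$ of an integer. This proves (i).

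Now suppose that a link $\rho$ as in (ii) is not $g$-close. Then $\rho+\mu g\in\Lambda$ for some $\mu\in(K^{-4},1-K^{-4})$. By Lemma 2(b) and (18), $|\rho_s|<1+K^{-4}$. So the integer $a=\rho_s+\mu q$ lies in $\{0,\dots,q\}$.

Let $w$ be the multiplicity vector of any $a$ elements of $\mathcal U$. Since these all represent the same class as column $s$, some lattice vector agrees with $w$ on $U$ and with $\rho$ outside $T$. Put $u=w-\rho_se_s$ and $\sigma=\ell(u)/X$. Outside $I$, the kernel vector
$$\sigma x'+\rho+\xi(u-\sigma x'_J)$$
agrees with that lattice vector and lies between $0$ and $\lceil x\rceil$. But (17) gives $|\sigma-\mu|\le11K^{-6}$, which contradicts (∗∗). This proves (ii). □

Lemmas 4, 5 and 6 together prove Proposition 1.

## 4. Proof of Theorem 2

Put $M=D_mH^m$, $\omega=\log_2M$ and $t=\lceil20\omega\rceil$. Since $D_r$ is nondecreasing in $r$, a matrix with at most $m$ rows and entries bounded by $H$ has all its subdeterminants bounded by $M$. Each nonzero one therefore has at most $\omega$ prime divisors.

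*Proof.* We first show that
$$\Big(1-\frac{m(m+1)t}{H}\Big)M\le\kappa(m,H)\le M.\tag{19}$$
Only the lower bound needs proof. As in [12], we perturb a matrix of large determinant at random, and we use a sieve in the style of [8].

Let $B\in\{\pm1\}^{m\times m}$ have determinant $D_m$. We choose $E\in\{0,\dots,t-1\}^{m\times(m+1)}$ row by row, so that the first $i$ rows of $(H-t)(B\mid0)+E$ are linearly independent modulo every prime. Suppose that $i<m$ rows have been chosen, and choose the next row of $E$ uniformly at random.

For each prime $p$, the span of the earlier rows modulo $p$ has codimension at least two. So the new row fails modulo $p$ with probability at most $(1/p+1/t)^2$. Fix a nonzero $i\times i$ subdeterminant $\mu$ of the earlier rows, with $\mu=1$ if $i=0$. The primes $p\le t$ contribute at most $0.46+(2\ln t+1)/t$ to the failure probability. The primes $p>t$ dividing $\mu$ contribute at most $\omega/t$.

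For the remaining primes, border $\mu$ by the new row and by each of two further columns in turn. This gives subdeterminants $\mu_1$ and $\mu_2$, both of which a failing prime must divide. We have $\mu_1=0$ with probability at most $1/t$. Otherwise, condition on all new entries except the one in the second further column. This fixes $\mu_1$, and each remaining prime divisor of $\mu_1$ divides $\mu_2$ with probability at most $1/t$.

The total failure probability is thus at most
$$0.46+\frac{2\ln t+2+2\omega}{t}<1.$$
We obtain an $m\times(m+1)$ matrix with coprime maximal subdeterminants and entries bounded by $H$.

Let $E'$ consist of the first $m$ columns of $E$. By Cramer's rule and the maximality of $\det B$, the entries of $B^{-1}E'$ have absolute value at most $t$. Its eigenvalues therefore have modulus at most $mt$. For $C'$ large, $H>(m+1)t$, and so
$$|\det((H-t)B+E')|\ge D_m\big(H-(m+1)t\big)^m.$$
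This proves (19). Since $t=O(m\log H)$, the estimate in the theorem follows.

Now let $A\in\mathbb Z^{m\times n}$ satisfy $\|A\|_\infty\le H$, and take $x=x^*-z$ from Lemma 1. Put $d=\lceil2m+\omega\rceil^2$, and define $K$ and $W$ as in Proposition 1. Both are bounded by a fixed polynomial in $m\log H$. So, if $C'$ is large enough, then
$$H\ge2W^2\qquad\text{and}\qquad(1-K^{-30})M\le\kappa(m,H)-1,\tag{20}$$
the second inequality by (19).

Let $f$ be a signed coordinate functional with $f(x)=\|x\|_\infty$. Then (H1) holds. Since $\Delta_{m-1}(A)\le M/H$, inequalities (5) and (20) give (H2).

If $f(x)<(1-K^{-30})M$, then $f(x)\le\kappa(m,H)-1$ by (20). Otherwise, (3) holds. Every circuit of $A$ spans the kernel of an $m\times(m+1)$ submatrix of rank $m$, so its norm is at most $\kappa(m,H)$. Hence again
$$\|x^*-z\|_\infty\le\kappa(m,H)-1.$$

For equality, we use the ray construction of [13]. Take an $m\times(m+1)$ matrix $A$ attaining $\kappa=\kappa(m,H)$. After permuting columns and changing their signs, its circuit satisfies $g\ge0$ and $g_1=\kappa$. Put $z=g-e_1$ and $b=Az$. Then
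$$P=\{z+\tau g:\ \tau\ge1/\kappa-1\},$$
and the integer points of $P$ correspond to the integers $\tau\ge0$. Therefore $d(A,b)=\kappa-1$. □
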